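\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ler}{\le_{\mathrm r}}
\newcommand{\les}{\le_{\mathrm s}}
\newcommand{\lerh}{\le_{\mathrm{rh}}}
\newcommand{\lek}{\preceq_\kappa}

\begin{document}
\begin{frontmatter}
\title{Monotone maintenance of a two-component system with mixed
observability: beyond total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Castro and Gamiz proved that the optimal cost of a two-component
system with one hidden component is monotone in the likelihood ratio order.
They require totally positive ($TP_2$) transition and observation matrices
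and copositively ordered hidden transitions. We prove a more general
theorem, based on an explicit condition on the sensor that we call
regularity. Every $TP_2$ sensor on three hidden states is regular, and so is
every tridiagonal sensor whose columns peak on the diagonal. For regular
sensors, total positivity can be dropped altogether. It suffices that the
observed component be stochastically monotone and that the hidden
transitions be monotone in the reversed hazard rate order, and the cost is
then monotone in this weaker order. The same hypotheses give convex
replacement regions for the hidden component and, given the predicted
belief, a control limit for the observed one. For finite horizons with
monotone terminal costs the hypotheses are exact: the transition conditions
are necessary for monotonicity under all regular sensors and costs, and
regularity is necessary for monotonicity under all such transitions and
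costs.
\end{abstract}
\begin{keyword}
Maintenance; Mixed observability; Reversed hazard rate order;
Comparison of experiments; Partially observable Markov decision process
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec_intro}

A machine often combines a part that is easy to inspect with a part whose
condition must be inferred from indirect signals. A worn bearing, for
example, can be monitored directly, while the gear that it overloads
cannot. Zhang, Castro and Gamiz \cite{ZCG} model such a pair as a partially
observable Markov decision process (POMDP), in which an observed component
$U_1$ drives the degradation of a hidden component $U_2$. Their central
result \cite[Theorem 4.2]{ZCG} is that the optimal cost increases with the
state of $U_1$ and, in the monotone likelihood ratio (MLR) order, with the
belief about $U_2$. Their policy results are deduced from it. They assume
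that every transition and observation matrix is totally positive of order
two ($TP_2$), and that the transition matrices of $U_2$ increase with the
state of $U_1$ in the copositive order.

Three difficulties limit this result. First, total positivity excludes
ordinary models in which gradual wear competes with sudden failure. It also
fails for the transition matrices of $U_1$ in the 64 test instances of
\cite{ZCG}. Second, when failure is absorbing, the copositive order forbids
a worse state of $U_1$ from increasing any transition probability between
two working states of $U_2$. An overload may then break a healthy gear more
often, but may not make it defective more often. Third, the MLR order leaves
many beliefs incomparable. With three hidden states, it does not in general
compare two beliefs that differ by a transfer of probability from
``healthy'' to ``defective''.

The usual proof needs the MLR order because it compares posterior beliefs
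signal by signal. We compare only their average costs. By concavity, it is
enough to study a shock that raises the hidden state from $X$ to
$\max(X,k)$. Such a shock can lower the cost by making the sensor more
informative, and we determine exactly which sensors allow this.

The contributions are the following.
\begin{itemize}
\item We prove a monotonicity theorem (Theorem~\ref{thm_value}) that contains
\cite[Theorem 4.2]{ZCG}. For sensors that are regular in the sense of
Definition~\ref{def_regular}, it needs no total positivity and gives
monotonicity in the reversed hazard rate order. For arbitrary $TP_2$ sensors
and irreversible $TP_2$ hidden transitions on at least three states, it
still gives an order strictly weaker than the MLR order.
\item Under the same assumptions, the regions in which $U_2$ is replaced are
convex upper sets. Given the predicted belief, $U_1$ is replaced according
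to a control limit.
\item For finite horizons with monotone terminal costs, we prove converses
for the reversed hazard rate conditions and for the sensor condition
(Theorems~\ref{thm_dyn} and \ref{thm_sensor}). With at most three hidden
states, this determines all transition laws that give monotone costs for
every $TP_2$ sensor.
\item We give infinite-horizon counterexamples to natural relaxations. We
also show that one assertion of \cite[Theorem 4.3(ii)]{ZCG} is false as
stated.
\end{itemize}

Section~\ref{sec_lit} discusses earlier work and Section~\ref{sec_model}
recalls the model. Section~\ref{sec_main} proves the structural results and
Section~\ref{sec_nec} their converses. Examples follow in
Section~\ref{sec_ex}, and Section~\ref{sec_conc} concludes.

\section{Literature review}\label{sec_lit}

\subsection{Condition-based maintenance of dependent components}

Derman \cite{Derman} showed that stochastic monotonicity yields a control
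limit for a fully observed component. \"Ozekici \cite{Ozekici} studied the
structure of optimal replacement for several dependent, fully observed
components, and Olde Keizer et al.\ \cite{Keizer} survey the later
literature. The closest work to ours is \cite{ZCG}. We keep its model and
follow its method of deducing policy properties from differences of action
costs.

\subsection{Maintenance with incomplete information}

Albright \cite{Albright} obtained monotonicity results for two hidden states
and described the obstacles that arise with three or more. Ohnishi et al.\
\cite{Ohnishi}, Lovejoy \cite{Lovejoy} and Rieder \cite{Rieder} handled
larger state spaces through total positivity. Copositive conditions for
comparing transition matrices are developed in \cite{Krishnamurthy}. This
remains the usual framework in recent work on restless bandits
\cite{Krishna}. Mitsuhashi and Sasahara \cite{Mitsuhashi} circumvent a
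failure of $TP_2$ in an observed coordinate, but keep $TP_2$ for the hidden
chain. Avrachenkov et al.\ \cite{Avrachenkov} work with stochastic
monotonicity in a model with no observations between restarts.

Markov processes that are monotone in the reversed hazard rate order were
studied by Kijima \cite{Kijima} and Bloch-Mercier \cite{Mercier}. Maillart
\cite{Maillart} derived structural results for perfect inspections and
obvious failures. There the belief is updated between inspections by
conditioning on survival, which preserves this order, and that setting is a
precedent for ours. Noisy signals generally do not preserve the order. Our
new step, Lemma~\ref{lem_sensor}, deals with them through a comparison of
experiments in the spirit of Blackwell \cite{Blackwell}. Deducing convex
policy regions from concavity is classical \cite{LovejoyConvex}.

\section{Model formulation}\label{sec_model}

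\subsection{System description}

\begin{itemize}
\item Component $U_1$ is observed. It has states $S_1=\{0,\dots,L_1\}$ and
transition matrix $Q$.
\item Component $U_2$ has a hidden state $X\in S_2=\{0,\dots,L\}$. Its
transition matrix is $P^{(j)}$ when $U_1$ is in state $j$.
\item After moving to state $i$, component $U_2$ emits a signal
$z\in O=\{0,\dots,M\}$ with probability $B(i,z)$. We call $B$ the
\emph{sensor}.
\end{itemize}
Larger states are worse, and $L_1,L\ge1$ are the failure states. We write
$B(i,A)=\sum_{z\in A}B(i,z)$.

\subsection{Formulation of the POMDP}

Let $\mathcal A$ be the set of probability row vectors on $S_2$, and let
$e^i$ be the point mass at $i$. For any vector $x$, put
$F_x(k)=\sum_{i\le k}x(i)$. Every function $v$ on $\mathcal A$ is extended to
nonnegative vectors by $v(\lambda\pi)=\lambda v(\pi)$, $\lambda\ge0$. With
$D_z=\operatorname{diag}(B(\cdot,z))$, the quantity
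\[
\Phi v(\rho)=\sum_{z\in O}v(\rho D_z)
\]
is the expected value of $v$ at the posterior when the prior is $\rho$. The
operator $\Phi$ leaves linear forms unchanged.

The actions $0,1,2,12$ replace nothing, $U_1$, $U_2$ and both components,
respectively. Only $1$ and $12$ are available when $j=L_1$. The operating
cost is $c_o(\pi,j)=c_{o,1}(j)+\sum_i\pi(i)c_{o,2}(i)$, where $c_{o,1}$ and
$c_{o,2}$ are nondecreasing. The set-up cost is $c_s$ and the replacement
costs are $c_{r,1},c_{r,2}$. All costs are nonnegative, and the discount
factor is $\gamma\in(0,1)$.

The optimal cost solves $V=\min_a\Gamma^aV$, the minimum being over the
available actions. With $W_n=\Phi V(\cdot,n)$ and the \emph{predicted belief}
$\rho=\pi P^{(j)}$,
\begin{align}
\Gamma^0V(\pi,j)&=c_o(\pi,j)+\gamma\sum_nQ(j,n)W_n(\rho),\label{eq_G0}\\
\Gamma^1V(\pi,j)&=c_o(\pi,j)+c_s+c_{r,1}+\gamma W_0(\rho),\\
\Gamma^2V(\pi,j)&=c_o(\pi,j)+c_s+c_{r,2}+\gamma\sum_nQ(j,n)V(e^0,n),\\
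\Gamma^{12}V(\pi,j)&=c_o(\pi,j)+c_s+c_{r,1}+c_{r,2}+\gamma V(e^0,0).
\label{eq_G12}
\end{align}

We also consider the finite-horizon costs $V_{r+1}=\min_a\Gamma^aV_r$. At the
end of the horizon one of finitely many options $d$ is chosen, such as sale
or scrapping. Thus
\begin{equation}\label{eq_terminal}
V_0(\pi,j)=\min_d\sum_i\pi(i)g_d(i,j),
\end{equation}
where the \emph{monotone terminal costs} $g_d\ge0$ are nondecreasing in $i$
and $j$. The case $V_0=0$ is included. By contraction, $V_r\to V$ uniformly
on $\mathcal A\times S_1$.

\section{Main structural properties}\label{sec_main}

We first introduce the orders and assumptions, and treat the transition and
observation steps separately. We then turn to the value function and the
policy.

\subsection{Preliminaries}

Call a function \emph{polyhedral} if it is the minimum of finitely many
linear forms. Such a function is concave and superadditive. The first lemma
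is standard \cite{Smallwood}.

\begin{lemma}\label{lem_concave}
Each $V_r(\cdot,j)$ is polyhedral, and $V(\cdot,j)$ is concave and
continuous.
\end{lemma}
\begin{proof}
Polyhedral functions are closed under nonnegative combinations, minima and
composition with nonnegative matrices. Use induction and let $r\to\infty$.
\end{proof}

\begin{definition}
For probability vectors $x,y$, the stochastic, reversed hazard rate and MLR
orders are defined by
\begin{align*}
x\les y&\iff F_x(a)\ge F_y(a)\quad\text{for all }a,\\
x\lerh y&\iff F_x(a)F_y(b)\ge F_x(b)F_y(a)\quad\text{for all }a<b,\\
x\ler y&\iff x(a)y(b)\ge x(b)y(a)\quad\text{for all }a<b.
\end{align*}
A stochastic matrix is $TP_2$ if its rows increase in the MLR order.
\end{definition}

We use two standard facts \cite{Shaked,Krishnamurthy}. First, $x\ler y$
implies $x\lerh y$, which implies $x\les y$. Second, $x\ler y$ implies
$xP\ler yP$ for every $TP_2$ stochastic matrix $P$.

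Call the system \emph{totally positive} if $B$ and all $P^{(j)}$ are $TP_2$.
The hypotheses of \cite{ZCG} are that the system is totally positive, that
$Q$ is $TP_2$, and that the $P^{(j)}$ are copositively ordered. We take the
last hypothesis in the form in which it is used there:
\begin{equation}\label{eq_cop}
\pi P^{(j)}\ler\pi P^{(j+1)}\qquad(\pi\in\mathcal A,\ j<L_1).
\end{equation}

For $k\in S_2$, let $R_k$ be the matrix whose row $i$ is $e^{\max(i,k)}$.
Then $R_0=I$ and $R_kR_m=R_{\max(k,m)}$. For $\eta\in\mathcal A$, put
$R_\eta=\sum_k\eta(k)R_k$. If $X\sim\pi$ and $Y\sim\eta$ are independent,
then $\max(X,Y)\sim\pi R_\eta$, so
\begin{equation}\label{eq_product}
F_{\pi R_\eta}=F_\pi F_\eta .
\end{equation}

\begin{definition}\label{def_order}
Let $\kappa\in\{0,\dots,L+1\}$. Write $\pi\lek\pi'$ if $\pi'$ can be reached
from $\pi$ by finitely many steps of the following kinds:
\begin{itemize}
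\item[(a)] from $x$ to $xR_\eta$, where $\eta$ is supported on
$\{0\}\cup\{k\in S_2:k\ge\kappa\}$;
\item[(b)] only if the system is totally positive, from $x$ to any $y$ with
$x\ler y$.
\end{itemize}
\end{definition}

Smaller values of $\kappa$ make more beliefs comparable. In a totally
positive system, $\preceq_{L+1}$ is the MLR order. In every system,
$\preceq_0$ is the reversed hazard rate order (Lemma~\ref{lem_rh}).

\begin{definition}\label{def_regular}
Fix $k\in S_2$ and let $b_z=(B(k+1,z),\dots,B(L,z))$. When $b_z\ne0$, put
\[
\nu_z=b_z/\|b_z\|,\qquad \tau_z=B(k,z)/\|b_z\|,
\]
where the norm is Euclidean. Signals with the same $\nu_z$ form a
\emph{class}. The \emph{alarm sets} of level $k$ are
\[
A_y=\{z:\ b_z\ne0,\ \nu_z=\nu_y,\ \tau_z\le\tau_y\}\qquad(b_y\ne0).
\]
The sensor is \emph{regular at level $k$} if $B(i,A_y)\le B(k,A_y)$ for all
$i<k$ and all these sets. It is \emph{regular} if it is regular at every
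level.
\end{definition}

The signals of a class carry the same information about the states above
$k$. An alarm set collects those among them that point most strongly to such
states. Regularity says that a state below $k$ raises this false alarm no
more often than $k$ does. It does not depend on the labelling of the signals.

For a fixed $\kappa$, our assumptions are as follows. The first says that
worse hidden states have worse futures.

\begin{assumption}\label{A1}
For all $j\in S_1$ and $\kappa\le k\le L$, the row $P^{(j)}(k,\cdot)$ is
supported on $\{\kappa,\dots,L\}$, and
$P^{(j)}(i,\cdot)\lerh P^{(j)}(k,\cdot)$ for all $i<k$.
\end{assumption}

The second expresses the influence of $U_1$ on $U_2$.

\begin{assumption}\label{A2}
$\pi P^{(j)}\lek\pi P^{(j+1)}$ for all $\pi\in\mathcal A$ and $j<L_1$.
\end{assumption}

The last two concern the observed component and the sensor.

\begin{assumption}\label{A3}
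$Q(j,\cdot)\les Q(j+1,\cdot)$ whenever $j+1<L_1$.
\end{assumption}

\begin{assumption}\label{A4}
$B$ is regular at every level $k\ge\kappa$.
\end{assumption}

Call $B$ a \emph{grading sensor} if $O=S_2$, $B(i,z)=0$ for $z<i-1$, and
$B(0,z)\le\dots\le B(z,z)$ for every $z$. Such a sensor understates the
damage by at most one grade, but may overstate it by any amount. Every
tridiagonal sensor with $B(z-1,z)\le B(z,z)$ is a grading sensor. A
\emph{noiseless alarm} reports $\mathbf 1\{X>m\}$ for some $m\in S_2$.

\begin{lemma}\label{lem_regular}
\begin{itemize}
\item[(i)] Every sensor is regular at levels $0$ and $L$.
\item[(ii)] A $TP_2$ sensor is regular at level $L-1$. In particular, it is
regular if $L\le2$.
\item[(iii)] Grading sensors and noiseless alarms are regular.
\end{itemize}
\end{lemma}
\begin{proof}
The conditions in (i) are vacuous.

For (ii), the signals with $B(L,z)>0$ form a single class. Let $A$ be an
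alarm set and $z_0=\min A$. If $z>z_0$ and $B(L-1,z)>0$, then
\[
B(L-1,z_0)B(L,z)\ge B(L-1,z)B(L,z_0)>0 .
\]
Hence $B(L,z)>0$ and $\tau_z\le\tau_{z_0}$, so $z\in A$. For $i<L-1$ it
follows that
\[
B(i,A)\le B(i,\{z\ge z_0\})\le B(L-1,\{z\ge z_0\})=B(L-1,A).
\]

In (iii), we even have $B(i,z)\le B(k,z)$ whenever $i<k$ and $b_z\neq0$. For
a grading sensor, this holds because $b_z\ne0$ forces $z\ge k$. For a
noiseless alarm, a signal emitted both below and above $k$ is also the signal
of $k$.
\end{proof}

The next lemma records a known description of the reversed hazard rate order.

\begin{lemma}\label{lem_rh}
$\pi\lerh\pi'$ if and only if $\pi'=\pi R_\eta$ for some $\eta\in\mathcal A$.
Consequently $\preceq_0$ coincides with $\lerh$.
\end{lemma}
\begin{proof}
The ``if'' part follows from \eqref{eq_product}. Conversely, let
$\pi\lerh\pi'$, so that $F_{\pi'}\le F_\pi$. Put $H=F_{\pi'}/F_\pi$ where
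$F_\pi>0$, and $H=0$ elsewhere. Then $H$ is nondecreasing, $H(L)=1$ and
$F_{\pi'}=F_\pi H$. Take $F_\eta=H$. The last claim holds because the
matrices $R_\eta$ are closed under multiplication and $\ler$ implies $\lerh$.
\end{proof}

For concave functions, only deterministic shocks need to be checked.

\begin{lemma}\label{lem_reduce}
A concave function $v$ on $\mathcal A$ is $\lek$-nondecreasing if and only if
$v(\pi)\le v(\pi R_k)$ for all $\pi$ and $\kappa\le k\le L$ and, in the
totally positive case, $v$ is also MLR-nondecreasing.
\end{lemma}
\begin{proof}
Necessity is immediate. For sufficiency, a step of kind (a) satisfies
$v(\pi R_\eta)\ge\sum_k\eta(k)v(\pi R_k)\ge v(\pi)$. Steps of kind (b) are
covered by the hypothesis.
\end{proof}

Lemma~\ref{lem_trans} treats the transition step. For $\kappa=0$ it is an
instance of the known preservation of $\lerh$ by kernels with
$\lerh$-increasing rows \cite{Shaked}.

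\begin{lemma}\label{lem_trans}
Under Assumption~\ref{A1}, $\pi P^{(j)}\lek\pi R_kP^{(j)}$ for all $\pi$, $j$
and $\kappa\le k\le L$.
\end{lemma}
\begin{proof}
Write $P=P^{(j)}$ and $s=\sum_{i<k}\pi(i)$. We may assume $s>0$. Put
\[
x=\sum_{i<k}\pi(i)P(i,\cdot),\qquad y=sP(k,\cdot),\qquad
u=\sum_{l\ge k}\pi(l)P(l,\cdot).
\]
Then $\pi P=x+u$ and $\pi R_kP=y+u$. Fix $a<b$, and consider the
antisymmetric bilinear form $[x,y]=F_x(a)F_y(b)-F_x(b)F_y(a)$.
Assumption~\ref{A1} gives $[x,y]\ge0$, $[y,u]\ge0$ and $F_{x-y}\ge0$.
Moreover,
\[
[x+u,y+u]=[x,y]+[x-y,u].
\]
If $F_y(b)=0$, then $F_u(b)=0$, since the rows $l\ge k$ stochastically
dominate row $k$. The last term then vanishes. Otherwise put
$\theta=F_y(a)/F_y(b)$. Then $F_{x-y}(a)\ge\theta F_{x-y}(b)$ and
$F_u(a)\le\theta F_u(b)$, which give $[x-y,u]\ge0$.

Thus $\pi P\lerh\pi R_kP$, and $\pi R_kP=\pi PR_\eta$ for some $\eta$ by
Lemma~\ref{lem_rh}. The left side is supported on $\{\kappa,\dots,L\}$, so
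multiplication by $R_\kappa$ does not change it. Hence
$\pi R_kP=\sum_m\eta(m)\pi PR_{\max(m,\kappa)}$, which is a step of kind (a).
\end{proof}

The following lemma is the main step. It does not compare the two posteriors
that follow a given signal.

\begin{lemma}\label{lem_sensor}
Let $B$ be regular at level $k$. If $v$ is polyhedral and
$v(\pi)\le v(\pi R_k)$ for all $\pi$, then $\Phi v(\rho)\le\Phi v(\rho R_k)$
for all $\rho$.
\end{lemma}
\begin{proof}
Let $s=F_\rho(k)$ and
\[
p_z=\sum_{i\le k}\rho(i)B(i,z),\qquad q_z=sB(k,z),\qquad
u_z=\sum_{l>k}\rho(l)B(l,z)e^l .
\]
Then $\rho D_zR_k=p_ze^k+u_z$ and $\rho R_kD_z=q_ze^k+u_z$. The hypothesis on
$v$ gives
\begin{equation}\label{eq_first}
\Phi v(\rho)-\Phi v(\rho R_k)\le
\sum_z\bigl[v(p_ze^k+u_z)-v(q_ze^k+u_z)\bigr].
\end{equation}
For a nonnegative vector $x$, define
\[
h(x)=\lim_{t\downarrow0}\frac{v(x+te^k)-v(x)}{t}-v(e^k).
\]
This is finite because $v$ is polyhedral, and nonnegative by
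superadditivity. By homogeneity, $h(\lambda x)=h(x)$ for $\lambda>0$ and
$h(te^k)=0$ for $t\ge0$. By concavity, $h(x+te^k)$ is nonincreasing in
$t\ge0$.

Put $h_z=h(q_ze^k+u_z)$. A concave function of one variable lies below its
right tangent, so the $z$th term of \eqref{eq_first} is at most
$(p_z-q_z)(h_z+v(e^k))$. Since $\sum_zp_z=\sum_zq_z=s$, we obtain
\begin{equation}\label{eq_second}
\Phi v(\rho)-\Phi v(\rho R_k)\le\sum_z(p_z-q_z)h_z .
\end{equation}

If $b_z=0$, then $u_z=0$ and $h_z=0$. Within a class, the vector
$u=u_z/\|b_z\|$ does not depend on $z$, and $h_z=h(s\tau_ze^k+u)$ is a
nonnegative, nonincreasing function of $\tau_z$. Therefore $z\mapsto h_z$ is
a nonnegative combination of indicators of alarm sets. For each alarm set $A$,
regularity gives
\[
\sum_{z\in A}(p_z-q_z)=\sum_{i<k}\rho(i)\bigl[B(i,A)-B(k,A)\bigr]\le0 .
\]
The right side of \eqref{eq_second} is thus nonpositive.
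\end{proof}

For steps of kind (b) we use the classical argument \cite{Ohnishi,Lovejoy}.

\begin{lemma}\label{lem_mlr}
If $B$ is $TP_2$ and $v$ is MLR-nondecreasing, then so is $\Phi v$.
\end{lemma}
\begin{proof}
Let $\rho\ler\rho'$. Then $\rho B\les\rho'B$, so the two signals can be
coupled with $z\le z'$. For $a<b$, multiply the inequalities
$\rho(a)\rho'(b)\ge\rho(b)\rho'(a)$ and $B(a,z)B(b,z')\ge B(b,z)B(a,z')$.
This shows that the coupled posteriors are MLR-ordered. Apply $v$ and take
expectations.
\end{proof}

\subsection{Value function properties}

\begin{theorem}\label{thm_value}
Let Assumptions~\ref{A1}--\ref{A4} hold for some $\kappa$. Then:
\begin{itemize}
\item[(i)] $V(\pi,j)\le V(\pi',j)$ whenever $\pi\lek\pi'$;
\item[(ii)] $V(\pi,j)\le V(\pi,j')$ whenever $j\le j'$;
\item[(iii)] $W_n(\rho)$ is nondecreasing in $n$, and $W_n(\pi P^{(j)})$ is
$\lek$-nondecreasing in $\pi$ and nondecreasing in $j$.
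\end{itemize}
The same statements hold with any $V_r$ in place of $V$.
\end{theorem}
\begin{proof}
Let $\mathcal C$ be the set of polyhedral $\lek$-nondecreasing functions. It
is closed under nonnegative combinations and finite minima. It contains all
linear forms with nondecreasing coefficients, because $\lek$ implies $\les$.
By Lemmas~\ref{lem_reduce}, \ref{lem_sensor} and \ref{lem_mlr}, it is closed
under $\Phi$. By Lemmas~\ref{lem_reduce} and \ref{lem_trans}, and since
$TP_2$ matrices preserve $\ler$, it is closed under
$v\mapsto v(\,\cdot\,P^{(j)})$.

We show by induction that $V_r(\cdot,j)\in\mathcal C$ and that $V_r$ is
nondecreasing in $j$. For $r=0$ this follows from \eqref{eq_terminal}. Assume
it for $r$, and put $W_{r,n}=\Phi V_r(\cdot,n)$. These functions belong to
$\mathcal C$ and are nondecreasing in $n$. By the closure properties,
$W_{r,n}(\,\cdot\,P^{(j)})$, each $\Gamma^aV_r(\cdot,j)$ and
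$V_{r+1}(\cdot,j)$ belong to $\mathcal C$. Assumption~\ref{A2} gives
\[
W_{r,n}(\pi P^{(j)})\le W_{r,n}(\pi P^{(j+1)}),
\]
which completes (iii) for $V_r$. It follows that $\Gamma^1V_r$ is
nondecreasing in $j$, and the same is clear for $\Gamma^{12}V_r$. If
$j+1<L_1$, Assumption~\ref{A3} gives
\begin{align*}
\sum_nQ(j,n)W_{r,n}(\pi P^{(j)})
&\le\sum_nQ(j+1,n)W_{r,n}(\pi P^{(j)})\\
&\le\sum_nQ(j+1,n)W_{r,n}(\pi P^{(j+1)}),
\end{align*}
and also $\sum_nQ(j,n)V_r(e^0,n)\le\sum_nQ(j+1,n)V_r(e^0,n)$. Thus every
action available at $j+1$ is available at $j$ and costs no more there. Hence
$V_{r+1}$ is nondecreasing in $j$. Letting $r\to\infty$ proves the statements
for $V$.
\end{proof}

Three choices of $\kappa$ are of particular interest.

\begin{corollary}\label{cor_cases}
Let Assumption~\ref{A3} hold. Theorem~\ref{thm_value} applies in each of the
following cases.
\begin{itemize}
\item[(a)] The sensor is regular, the rows of each $P^{(j)}$ are
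$\lerh$-increasing, and $\pi P^{(j)}\lerh\pi P^{(j+1)}$ for all $\pi$ and
$j<L_1$. Here $\kappa=0$, and the order is $\lerh$.
\item[(b)] The system is totally positive and \eqref{eq_cop} holds. Here
$\kappa=L+1$, and the order is $\ler$. If the set $\{L-1,L\}$ is closed under
every $P^{(j)}$, as it is for irreversible degradation, one may take
$\kappa=L-1$. For $L\ge2$ this compares strictly more beliefs than $\ler$.
\item[(c)] The sensor is arbitrary, $L$ is absorbing under every $P^{(j)}$,
and $P^{(j+1)}=(1-\theta_j)P^{(j)}+\theta_jR_L$ with $\theta_j\in[0,1]$. Here
$\kappa=L$.
\end{itemize}
\end{corollary}
\begin{proof}
Case (a) follows from Lemma~\ref{lem_rh}.

In (b), Assumption~\ref{A2} holds for every $\kappa$.
Assumptions~\ref{A1} and \ref{A4} are vacuous for $\kappa=L+1$. For
$\kappa=L-1$ they follow from the implication from $\ler$ to $\lerh$ and from
Lemma~\ref{lem_regular}. If $\pi$ is uniform, the likelihood ratio of
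$\pi R_{L-1}$ to $\pi$ equals $L$ at state $L-1$ and $1$ at state $L$. So
$\pi\preceq_{L-1}\pi R_{L-1}$, whereas $\pi\ler\pi R_{L-1}$ fails for $L\ge2$.

In (c), $e^L$ dominates every belief in $\lerh$,
$P^{(j+1)}=P^{(j)}((1-\theta_j)R_0+\theta_jR_L)$, and
Lemma~\ref{lem_regular}(i) applies.
\end{proof}

Case (b) contains \cite[Theorem 4.2]{ZCG}. When $L\le2$, the hypotheses of
\cite{ZCG} also imply those of case (a).

\subsection{Maintenance policy properties}

A set $K\subseteq\mathcal A$ is an \emph{upper set} if $\pi\in K$ and
$\pi\lek\pi'$ imply $\pi'\in K$. Theorem~\ref{thm_pairs} compares actions in
pairs, and Theorem~\ref{thm_regions} describes the optimal ones.

\begin{theorem}\label{thm_pairs}
Let Assumptions~\ref{A1}--\ref{A4} hold.
\begin{itemize}
\item[(i)] There is $\ell^*\in S_1$ such that, for $j<L_1$ and every $\pi$,
action $12$ is at least as good as action $2$ exactly when $j\ge\ell^*$.
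\item[(ii)] If $a\in\{0,1\}$ and $b\in\{2,12\}$ are available at $j$, then
\[
K_{a,b}(j)=\{\pi:\Gamma^bV(\pi,j)\le\Gamma^aV(\pi,j)\}
\]
is a closed convex upper set. If $a$ is available at $j+1$, then
$K_{a,12}(j)\subseteq K_{a,12}(j+1)$.
\item[(iii)] There is $\ell_{0,1}:\mathcal A\to S_1$ such that, for $j<L_1$,
action $1$ is at least as good as action $0$ exactly when
$j\ge\ell_{0,1}(\pi P^{(j)})$.
\end{itemize}
\end{theorem}
\begin{proof}
Subtract $c_o(\pi,j)$ from the right sides of
\eqref{eq_G0}--\eqref{eq_G12}. Denote the results by $G^0(\rho,j)$,
$G^1(\rho)$, $G^2(j)$ and $G^{12}$, treating $\rho$ as a free variable. By
Theorem~\ref{thm_value} and Assumption~\ref{A3}, $G^0$ and $G^2$ are
nondecreasing in $j<L_1$. So are $G^2(j)-G^{12}$ and
$G^0(\rho,j)-G^1(\rho)$. For (i) and (iii), take the first $j<L_1$ at which
the relevant difference is nonnegative, or $L_1$ if there is none.

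In (ii), $G^b$ does not depend on $\pi$. At $\rho=\pi P^{(j)}$, the function
$G^a$ is continuous and concave in $\pi$ by Lemma~\ref{lem_concave}. By
Theorem~\ref{thm_value}(iii) and Assumption~\ref{A3}, it is
$\lek$-nondecreasing in $\pi$, and nondecreasing in $j$ as long as $a$ is
available. This proves the first claim, and the second follows because
$G^{12}$ is constant.
\end{proof}

Part (iii) covers the pair $(0,1)$, for which \cite{ZCG} reports no threshold
boundary. The threshold here holds the predicted belief fixed, rather than the
current one. In contrast, the inclusion
$K_{0,2}(j)\subseteq K_{0,2}(j+1)$, asserted in
\cite[Theorem 4.3(ii)]{ZCG}, can fail; see Example~\ref{ex_boundary}.

\begin{theorem}\label{thm_regions}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $K_b(j)$ be the set of
beliefs at which action $b$ is optimal when $U_1$ is in state $j$.
\begin{itemize}
\item[(i)] $K_2(j)$ and $K_{12}(j)$ are closed convex upper sets, and
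$K_{12}(j)\subseteq K_{12}(j+1)$ for $j<L_1$.
\item[(ii)] There is $\ell:\mathcal A\to S_1$ such that some optimal action at
$(\pi,j)$ replaces $U_1$ if and only if $j\ge\ell(\pi P^{(j)})$.
\end{itemize}
\end{theorem}
\begin{proof}
The comparison of actions $2$ and $12$ does not depend on $\pi$. Hence, for
$b\in\{2,12\}$, the set $K_b(j)$ is either empty or the intersection of the
sets $K_{a,b}(j)$ over the available $a\in\{0,1\}$. Part (i) now follows from
Theorem~\ref{thm_pairs}(i) and (ii). For (ii), the difference
\[
\min\{G^0(\rho,j),G^2(j)\}-\min\{G^1(\rho),G^{12}\}
\]
is nondecreasing in $j<L_1$. Let $\ell(\rho)$ be the first $j<L_1$ at which it
is nonnegative, or $L_1$ if there is none.
\end{proof}

\section{Necessity of the assumptions}\label{sec_nec}

In this section, ``all costs'' includes the monotone terminal costs in
\eqref{eq_terminal}. We use the following choice repeatedly. Let
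$V_0(\pi,j)=v(\pi)$, let $c_{r,2}>\max_{\mathcal A}v$, and let the other costs
be zero. Then
\begin{equation}\label{eq_onestep}
V_1(\pi,j)=\gamma\,\Phi v(\pi P^{(j)}).
\end{equation}

\subsection{The transition matrices}

The conditions of Corollary~\ref{cor_cases}(a) on the transitions are forced
even by the MLR version of the conclusion.

\begin{theorem}\label{thm_dyn}
For given $Q$ and $P^{(0)},\dots,P^{(L_1)}$, the following are equivalent.
\begin{itemize}
\item[(a)] Assumptions~\ref{A1}--\ref{A3} hold with $\kappa=0$.
\item[(b)] For every regular sensor, all costs and every $r$, the function
$V_r$ is $\lerh$-nondecreasing in $\pi$ and nondecreasing in $j$.
\item[(c)] For every noiseless alarm and all costs, $V_1$ is
MLR-nondecreasing in $\pi$ and nondecreasing in $j$.
\end{itemize}
If $L\le2$, the equivalence also holds with ``$TP_2$'' in place of
``regular'' in (b).
\end{theorem}
\begin{proof}
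Theorem~\ref{thm_value} shows that (a) implies (b), and (b) implies (c)
because noiseless alarms are regular. Both implications remain valid in the
variant for $L\le2$, by Lemma~\ref{lem_regular}(ii) and because noiseless
alarms are $TP_2$.

Assume (c). Suppose that $\rho\lerh\rho'$ fails, so that
$F_\rho(l)F_{\rho'}(m)<F_\rho(m)F_{\rho'}(l)$ for some $l<m$. Then
$F_\rho(m)>0$. Put $t=F_\rho(l)/F_\rho(m)$ and
\[
v(\pi)=\min\{1-t,\ 1-F_\pi(l)\}.
\]
This has the form \eqref{eq_terminal}, with costs $1-t$ and
$\mathbf 1\{i>l\}$. For the alarm $\mathbf 1\{X>m\}$ and any belief $x$,
\[
\Phi v(x)=1-t-\bigl(F_x(l)-tF_x(m)\bigr)^+ .
\]
Hence $\Phi v(\rho)=1-t>\Phi v(\rho')$.

By \eqref{eq_onestep} and (c), this cannot happen for
$(\rho,\rho')=(e^iP^{(j)},e^kP^{(j)})$ with $i<k$, since $e^i\ler e^k$. Nor
can it happen for $(\rho,\rho')=(\pi P^{(j)},\pi P^{(j+1)})$. This proves
Assumptions~\ref{A1} and \ref{A2}.

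Finally, take $V_0(\pi,j)=\mathbf 1\{j\ge n_0\}$, $c_{r,1}=c_{r,2}=1$ and
the other costs zero. Then $V_1(\pi,j)=\gamma\sum_{n\ge n_0}Q(j,n)$ for
$j<L_1$. As $n_0$ is arbitrary, Assumption~\ref{A3} follows.
\end{proof}

\subsection{The sensor}

\begin{theorem}\label{thm_sensor}
Fix $\kappa$. A sensor satisfies Assumption~\ref{A4} if and only if every
$V_r$ is nondecreasing in $j$, for all costs and all systems with this sensor
that satisfy Assumptions~\ref{A1}--\ref{A3}.

More precisely, suppose that $B$ is not regular at level $k$. Take $L_1=1$,
$P^{(0)}=I$ and $P^{(1)}=R_k$. Then, for suitable costs and some belief $\rho$,
\[
V_1(\rho,0)>V_1(\rho R_k,0)=V_1(\rho,1).
\]
\end{theorem}
\begin{proof}
The ``only if'' part is Theorem~\ref{thm_value}. The displayed system
satisfies Assumptions~\ref{A1}--\ref{A3} whenever $\kappa\le k$, so it
remains to prove the second statement.

Use the notation of Definition~\ref{def_regular}. Choose $i<k$ and $y$ with
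$B(i,A_y)>B(k,A_y)$. Choose $\tau>\tau_y$ smaller than every $\tau_z$ that
exceeds $\tau_y$. Distinct unit vectors have inner product less than one, so
there is $N>0$ with $(N+\tau)\langle\nu_y,\nu_z\rangle<N$ whenever
$\nu_z\ne\nu_y$. Define
\[
\varphi(t,u)=\min\Bigl\{\min_{z:\,b_z\ne0}\bigl(-N\langle\nu_z,u\rangle\bigr),
\ \ t-(N+\tau)\langle\nu_y,u\rangle\Bigr\}.
\]
For $t\ge0$, the Cauchy--Schwarz inequality and the choice of $N$ give
\[
\varphi(t,b_z)=
\begin{cases}
-N\|b_z\|-(\tau\|b_z\|-t)^+&\text{if $z$ is in the class of $y$,}\\
-N\|b_z\|&\text{otherwise, including when $b_z=0$.}
\end{cases}
\]
Thus, for $t\ge0$ near $B(k,z)$, this function is affine in $t$. Its slope
is $1$ if $z\in A_y$ and $0$ otherwise.

Let $w(x)=\varphi\bigl(F_x(k),(x(k+1),\dots,x(L))\bigr)$, and take
\[
x=\varepsilon e^i+(1-\varepsilon)e^k+\sum_{l>k}e^l .
\]
Then
\[
w(xD_z)=\varphi\bigl(B(k,z)+\varepsilon[B(i,z)-B(k,z)],\,b_z\bigr),\qquad
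w(xR_kD_z)=\varphi\bigl(B(k,z),b_z\bigr).
\]
For small $\varepsilon>0$ it follows that
\begin{equation}\label{eq_gap}
\Phi w(x)-\Phi w(xR_k)=\varepsilon\bigl[B(i,A_y)-B(k,A_y)\bigr]>0 .
\end{equation}

The function $w$ is a minimum of linear forms whose coefficients are constant
on $\{0,\dots,k\}$. Let $v$ be the sum of $w$ and the linear form with
coefficients $N'(1+\max(l,k))$, $l\in S_2$. For large $N'$, all the resulting
coefficients are nonnegative and nondecreasing, so $v$ has the form
\eqref{eq_terminal}. The added form takes the same value at $x$ and $xR_k$,
so \eqref{eq_gap} also holds for $v$. Normalize $x$ to a belief $\rho$ and
apply \eqref{eq_onestep}.
\end{proof}

The matrices $I$ and $R_k$ are upper triangular and $TP_2$. Restricting to
irreversible $TP_2$ transitions therefore does not remove the need for
Assumption~\ref{A4}.

\section{Numerical examples}\label{sec_ex}

\subsection{Systems covered by the new assumptions}

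We first justify the remark on the copositive order made in the introduction.
Suppose that $L$ is absorbing and \eqref{eq_cop} holds. Take
$\pi=\varepsilon e^i+(1-\varepsilon)e^L$ and compare the coordinates $l<L$
and $L$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
\begin{equation}\label{eq_rigid}
P^{(j+1)}(i,l)\le P^{(j)}(i,l)\qquad(l<L).
\end{equation}
Corollary~\ref{cor_cases}(a) imposes no such restriction.

\begin{example}[Wear and load-dependent shocks]
Let $L$ be arbitrary. Let the wear matrix $P$ raise the state by at most one
level, with arbitrary state-dependent probabilities, and never lower it. Its
rows are MLR-increasing. After the wear step, a Poisson number of shocks
occurs, with a mean $\lambda_j$ that is nondecreasing in $j$. Their severities
are independent, with any distribution function $H$ on $S_2$. The new state is
the maximum of the wear level and the severities. Then
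\[
P^{(j)}=PR_{\eta_j},\qquad F_{\eta_j}=\exp\bigl(-\lambda_j(1-H)\bigr).
\]
The ratio $F_{\eta_{j+1}}/F_{\eta_j}$ is nondecreasing. By
\eqref{eq_product}, Assumptions~\ref{A1} and \ref{A2} hold with $\kappa=0$.
All results of Section~\ref{sec_main} therefore apply for every grading sensor
and every stochastically monotone $Q$.
\end{example}

\begin{example}[Three hidden states]
Let $L=2$, and let each $P^{(j)}$ be upper triangular. Suppose that
$\alpha_j=P^{(j)}(0,0)$, $\beta_j=P^{(j)}(1,1)$ and
$\sigma_j=1-P^{(j)}(0,2)$ are positive. The distribution function of
$\pi P^{(j)}$ is
$(\pi(0)\alpha_j,\ \pi(0)\sigma_j+\pi(1)\beta_j,\ 1)$. For $\kappa=0$,
Assumptions~\ref{A1} and \ref{A2} are therefore equivalent to
\[
\beta_j\le\sigma_j,\qquad
\frac{\alpha_{j+1}}{\alpha_j}\le\frac{\beta_{j+1}}{\beta_j}\le1,\qquad
\frac{\alpha_{j+1}}{\alpha_j}\le\frac{\sigma_{j+1}}{\sigma_j}\le1 .
\]
These inequalities hold, and $B$ is a grading sensor, when
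\[
P^{(0)}=\begin{bmatrix}.8&.1&.1\\0&.8&.2\\0&0&1\end{bmatrix},\quad
P^{(j)}=\begin{bmatrix}.5&.3&.2\\0&.6&.4\\0&0&1\end{bmatrix}\ (j\ge1),\quad
B=\begin{bmatrix}.7&.1&.2\\.2&.6&.2\\0&.3&.7\end{bmatrix}.
\]
Neither $P^{(0)}$ nor $B$ is $TP_2$, and \eqref{eq_rigid} fails.
\end{example}

\begin{example}[The test instances of \cite{ZCG}]
The two matrices $Q$ in \cite[Section 6.2]{ZCG} are not $TP_2$. Their minors
on rows $0,1$ and columns $1,2$ are $0.04(0.05-0.8)$ and $0.08(0.1-0.6)$.
Both are stochastically monotone, and the remaining matrices satisfy the
hypotheses of Corollary~\ref{cor_cases}(b). Our results thus cover all 64
instances.
\end{example}

\subsection{Infinite-horizon counterexamples}

The following examples concern $V$ itself and involve no terminal cost. In all
of them $c_{o,1}=0$.

\begin{example}[Row-wise dominance cannot replace Assumption~\ref{A2}]
Let $L=L_1=2$ and $Q=P^{(0)}=I$. Let $P^{(1)}=P^{(2)}$ have rows
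$e^0,e^2,e^2$, and use the alarm $\mathbf 1\{X=2\}$. All matrices are $TP_2$,
and each row of $P^{(j)}$ is MLR-nondecreasing in $j$. Take $\gamma=0.9$,
$c_{o,2}=(0,1,1)$, $c_s=0$, $c_{r,1}=1$, $c_{r,2}=4.5$ and
$\pi=(\frac12,\frac12,0)$.

At $j=0$ nothing is learned, so $V(\pi,0)=0.5+\min\{0.9V(\pi,0),4.5\}$, which
gives $V(\pi,0)=5$. At $j=1$ one can wait for one signal and replace $U_2$
after an alarm. Hence $V(\pi,1)\le0.5+0.9\cdot0.5\cdot5.5=2.975$. Faster
degradation lowers the cost here because it exposes a hidden defect.
\end{example}

\begin{example}[$TP_2$ cannot replace regularity when $L=3$]
Let $L_1=1$, $Q(0,1)=Q(1,1)=1$ and $\omega=(0,0,\frac12,\frac12)$. Let
$P^{(0)}$ have rows $e^0,e^1,e^2,\omega$, and let $P^{(1)}$ have rows
$\omega,\omega,e^3,e^3$. Use two signals, with
$B(\cdot,1)=(0,\frac14,\frac14,1)$. All matrices are $TP_2$, and
$\mu P^{(0)}\ler\omega\ler\mu P^{(1)}$ for every belief $\mu$. Thus all the
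hypotheses of \cite{ZCG} hold.

Take $c_{o,2}=c=(0,0,0,1)^{\top}$, $c_s=0$, $c_{r,1}=7\gamma^2/8$ and
$c_{r,2}=1$, and let $\gamma\downarrow0$. The error terms below are uniform in
$\mu$. The policy that makes only compulsory replacements shows that
$V(\mu,j)=\mu c+O(\gamma)$. So actions $2$ and $12$ are not optimal for small
$\gamma$. Substitution in the Bellman equation gives
$V(\mu,j)=\mu c+\gamma\mu P^{(j)}c+O(\gamma^2)$. A second substitution gives
\[
\Gamma^0V(\mu,0)=\mu f+O(\gamma^3),\qquad
\Gamma^1V(\mu,0)=\mu f+\gamma^2\mu g+O(\gamma^3),
\]
where
\[
f=c+\gamma P^{(0)}c+\gamma^2P^{(0)}P^{(1)}c,\qquad
g=\tfrac18(3,3,-1,1)^{\top}.
\]
Hence $V(\mu,0)=\mu f+\gamma^2\min\{0,\mu g\}+O(\gamma^3)$. Note that
$f(0)=f(1)$.

Let $\pi=(1,0,8,4)/13$ and $\pi'=\pi R_1=(0,1,8,4)/13$. Since
$\pi g=\pi'g=-1/104$, action $1$ is optimal at both $(\pi,0)$ and $(\pi',0)$
for small $\gamma$. The predicted beliefs are $\rho=(1,0,10,2)/13$ and
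$\rho'=(0,1,10,2)/13$, and
\[
104\,(\rho D_0g,\ \rho D_1g)=(-4.5,\,-0.5),\qquad
104\,(\rho'D_0g,\ \rho'D_1g)=(-5.25,\,0.25).
\]
The linear terms cancel in the difference of the two values of $\Gamma^1V$,
leaving
\[
V(\pi,0)-V(\pi',0)=\frac{\gamma^3}{416}+O(\gamma^4).
\]
This is positive for small $\gamma$, although $\pi\lerh\pi'$. So the
hypotheses of \cite{ZCG} imply reversed hazard rate monotonicity for three
hidden states, but not for four.
\end{example}

\begin{example}[The boundary between actions $0$ and $2$ can rise]
\label{ex_boundary}
Let $L=1$, $L_1=2$, $P^{(j)}=B=I$ and $Q(0,1)=Q(1,2)=Q(2,2)=1$. The
hypotheses of \cite{ZCG} hold. Take $\gamma=\frac12$, $c_{o,2}=(0,8)$,
$c_s=3$, $c_{r,1}=11$ and $c_{r,2}=0$. Substitution in
\eqref{eq_G0}--\eqref{eq_G12} verifies that
\[
V(e^0,\cdot)=(4,8,16),\qquad V(e^1,\cdot)=(15,19,24).
\]
With $p=\pi(1)$, the difference $\Gamma^0V-\Gamma^2V$ equals $5.5p-3$ at $j=0$
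and $4p-3$ at $j=1$. The boundary therefore rises from $6/11$ to $3/4$,
whereas \cite[Theorem 4.3(ii)]{ZCG} states that it is nonincreasing. As $U_1$
approaches failure, it becomes more attractive to wait and share the set-up
cost.
\end{example}

\section{Conclusions}\label{sec_conc}

For regular sensors, the monotone structure of the two-component maintenance
problem rests on the reversed hazard rate order and needs no total
positivity. In the finite-horizon problem with monotone terminal costs, the
resulting conditions are exact in the sense of Theorems~\ref{thm_dyn} and
\ref{thm_sensor}.

Two questions remain open. Our converses quantify over terminal costs, and we
do not claim that every system violating the assumptions has a nonmonotone
infinite-horizon cost. Also, for four or more hidden states and a $TP_2$ sensor
that is not regular, our proof of MLR monotonicity still uses $TP_2$ hidden
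transitions. We do not know the exact transition conditions in that case.

\end{document}
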